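# Consistency can force a posterior distribution to converge slowly

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard conditions for Hellinger consistency of a posterior keep prior mass away from rough densities, and they make the posterior probability outside each neighborhood of the truth exponentially small. We construct a closed family of densities on which no everywhere consistent prior has either property. Every prior on this family that satisfies the sieve condition of Barron, Schervish and Wasserman is inconsistent at some member, even for the probability of one fixed event. For every prior on the family that is consistent at all members, and every $\gamma>0$, some member has a Hellinger neighborhood whose complement keeps posterior probability at least $\exp(-n^\gamma)$ for all large $n$. This is sharp. Every dominated family on a separable σ-field carries a prior that attains $\exp(-n^{\gamma(\varepsilon)})$ at radius $\varepsilon$, for any prescribed nondecreasing $\gamma(\varepsilon)<1$ that tends to 0 with $\varepsilon$.

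*Key words and phrases.* Baire category, exponential consistency, Hellinger distance, lower bounds, sieves.

## 1. Introduction

A statistician who has settled on a family of densities still has to choose a prior on it, and would like the posterior to be consistent whichever member is true. The theorem of Doob (1949) gives this only outside a prior null set. Schwartz (1965) obtained consistency at a specified distribution from tests and from prior mass in Kullback–Leibler neighborhoods. Barron, Schervish and Wasserman (1999), henceforth BSW, proved Hellinger consistency under two assumptions. Their Assumption 1 is the Kullback–Leibler condition. Their Assumption 2 confines all but an exponentially small part of the prior to a sieve with small bracketing entropy. Their proof shows that the posterior probability outside each Hellinger neighborhood is exponentially small.

Both assumptions have since been relaxed. Ghosal, Ghosh and Ramamoorthi (1999) use metric entropy in place of brackets, and Walker (2004) uses a summability condition. Kleijn and Zhao (2019) give alternatives to the Kullback–Leibler condition. In the other direction, BSW exhibit a prior that satisfies Assumption 1 and is inconsistent, and Choi and Ramamoorthi (2008) modify it to obtain a posterior that is consistent but not exponentially so. These examples concern particular priors, and Bariletto and Walker (2025) argue that such inconsistency is an artifact of contrived prior design. One might therefore hope that, with enough further relaxation of Assumption 1, the theorem would apply to a well-chosen prior on any family.

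We show that this is impossible. There is a closed family on which *every* prior satisfying Assumption 2 is inconsistent somewhere. On the same family, no prior achieves even the bound $\exp(-n^\gamma)$ at all members and all radii, however small $\gamma>0$ is. Hence no improvement of the theorem that retains the sieve condition, or the exponential conclusion, can cover this family. We also prove a matching upper bound: such a rate is always attainable if $\gamma$ tends to 0 with the radius, however slowly.

The closest earlier result we know that quantifies over all priors is due to Ryabko (2018), for cumulative logarithmic loss in predicting processes on a finite alphabet. He shows that some prior on the model matches any given predictor up to $O(\log n)$, and that an unbounded excess loss can be unavoidable. That lower bound lets the true distribution change with $n$. Ours holds at one fixed distribution for all large $n$.

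The idea is as follows. The rough densities in the counterexample of BSW are each far from uniform, but their average likelihood is nearly that of the uniform density. We give each rough density a *tag*, a set of small probability that identifies it, and we add one distant distribution that charges all the tags. When a tag is observed, the posterior moves to the distant distribution unless the tagged density has enough prior mass. So consistency forces mass onto the rough densities. A category argument makes this demand uniform. If the tags have probability $1/k$, the forced mass totals at least $e^{-Ck}$, and it competes with an untagged density up to sample size $k^2$. There it can force mass onto a second layer of rough densities, and so on. With $L$ layers, posterior mass $e^{-Ck}$ survives until sample size $k^{L+1}$.

Section 2 states the results. Section 3 constructs the family and proves the lower bounds. Section 4 proves the upper bound, and Section 5 discusses the scope of the results.

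## 2. General results

Let $\lambda$ be a σ-finite measure on $(\mathscr X,\mathscr B)$, with $\mathscr B$ separable. Let $\mathscr P$ be the set of probabilities $P\ll\lambda$, with jointly measurable densities $f_P$ (BSW, Lemma 10). Write
$$d(P,P')=\Big\{\int(\sqrt{f_P}-\sqrt{f_{P'}})^2\,d\lambda\Big\}^{1/2},\qquad \|P-P'\|=\sup_B|P(B)-P'(B)|,$$
so that $d^2/2\le\|\cdot\|\le d$. Let $A_\varepsilon=A_\varepsilon(P_0)=\{P:d(P_0,P)\le\varepsilon\}$.

A *model* is a nonempty Borel set $\mathscr M\subseteq\mathscr P$. A *prior on* $\mathscr M$ is a Borel probability $\pi$ with $\pi(\mathscr M)=1$; it does not depend on the sample size. The observations $X^n=(X_1,\dots,X_n)$ are i.i.d. Put $f_P^n(x^n)=\prod_i f_P(x_i)$ and
$$m_n(B)=\int_B f_P^n(x^n)\,d\pi(P),\qquad \pi(B\mid x^n)=\frac{m_n(B)}{m_n(\mathscr M)}.$$
The ratio is taken to be 0 if the denominator is 0 or $\infty$. Relations between densities are understood almost everywhere. By Fubini's theorem they may be integrated with respect to $\pi$.

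**Definition 1.** A prior on $\mathscr M$ is *consistent on* $\mathscr M$ if $\pi(A_\varepsilon\mid X^n)\to1$ in $P_0$-probability for every $P_0\in\mathscr M$ and every $\varepsilon>0$.

We use the following weak form of the sieve assumption.

**Condition S.** For all $\delta,c>0$ there is $c'>0$ such that, for all large $n$, some union of at most $e^{nc}$ total variation balls of radius $\delta$ has prior probability at least $1-e^{-nc'}$.

Assumption 2 of BSW implies Condition S. Indeed, its bracket size and entropy constant tend to 0 with $\varepsilon$, and two densities below a function of integral $1+\delta$ are within $\delta$ in total variation. The entropy condition of Ghosal, Ghosh and Ramamoorthi also implies Condition S. So does Walker's condition $\sum_j\pi(B_j)^{1/2}<\infty$, imposed on covers by balls of every radius, because the $j$th largest mass is then $O(j^{-2})$.

Our main results are the next two theorems. Both concern one closed model $\mathscr M^*$ of Lebesgue densities on $[0,1]$, constructed in Section 3.

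**Theorem 1.** *Let $\pi$ be a prior on $\mathscr M^*$ that is consistent on $\mathscr M^*$, and let $\gamma>0$. There are $P_0\in\mathscr M^*$ with $\pi(\{P_0\})>0$, and $\varepsilon>0$, such that for all large $n$*
$$\pi(A_\varepsilon^c\mid X^n)\ge\exp(-n^\gamma)\quad\text{a.s. }[P_0^n]\tag{1}$$
*and*
$$P_0^n\big(\pi(A_\varepsilon^c\mid X^n)\ge1/2\big)\ge\exp(-n^\gamma).\tag{2}$$

Thus the slow convergence occurs at a point where the Kullback–Leibler condition holds trivially.

**Theorem 2.** *There is an interval $E$, with $P(E)\in\{0,1/2\}$ for all $P\in\mathscr M^*$, that has the following property. For every prior on $\mathscr M^*$ satisfying Condition S, there is $P_0\in\mathscr M^*$ such that $\pi(\{P:P(E)=P_0(E)\}\mid X^n)$ does not tend to 1 in $P_0$-probability.*

The next theorem shows that Theorem 1 is not vacuous and that its exponent cannot be improved.

**Theorem 3.** *Let $\gamma:(0,\sqrt2]\to(0,1)$ be nondecreasing, with $\gamma(0+)=0$. Every model $\mathscr M$ carries a discrete prior such that, for all $P_0\in\mathscr M$ and $\varepsilon\in(0,\sqrt2]$,*
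$$\pi(A_\varepsilon\mid X^n)\ge1-\exp(-n^{\gamma(\varepsilon)})\quad\text{for all large }n,\text{ a.s. }[P_0^\infty].\tag{3}$$

**Corollary 1.** *Let $\gamma:(0,\sqrt2]\to(0,1)$ be nondecreasing. Every model carries a prior satisfying (3) for all its members and all $\varepsilon$ if and only if $\gamma(0+)=0$.*

**Proof.** Sufficiency is Theorem 3. If $\gamma(0+)>0$, a prior on $\mathscr M^*$ satisfying (3) would be consistent on $\mathscr M^*$ and would contradict (1) with exponent $\gamma(0+)/2$. □

The proofs use the minimum distance estimator of Yatracos (1985); see also Devroye and Lugosi (2001). The short argument is recalled in the Appendix.

**Lemma 1.** *Given $M$ candidates in $\mathscr P$, there is an estimator $\hat P$ that selects one of them from $h$ observations and satisfies*
$$P^h(\|\hat P-P\|>5\delta)\le2M^2e^{-2h\delta^2}$$
*whenever some candidate is within total variation distance $\delta$ of $P$.*

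Take as candidates the first $n$ terms of a dense sequence in the model. The resulting estimator takes values in the model, and its error probability is exponentially small at every member and every radius. So (2) is not caused by any difficulty in estimation.

## 3. A model on which every consistent prior is slow

We first build a model $\mathscr M_L$ with $L\ge1$ layers. Lemma 2 records its geometry. Lemma 3 turns pointwise consistency into a uniform statement, and Lemma 4 turns that statement into lower bounds on prior mass. Proposition 1 passes these bounds from each layer to the next.

### 3.1. Construction

Every sample space below is a countable disjoint union of copies of $[0,1)$, with Lebesgue measure. Let $U$ be uniform on $[0,1)$. Divide $[0,1)$ into $2N$ equal cells, and let $\Omega_N$ be the collection of unions of $N$ of them. For $\omega\in\Omega_N$, let $U_\omega$ be uniform on $\omega$. These are the rough distributions of BSW, Section 3.5, which go back to Barron (1988).

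Suppose that $x_1,\dots,x_h$ occupy $v$ distinct cells, with $v^2\le N/2$. Counting as in BSW gives
$$\frac1{|\Omega_N|}\sum_{\omega\in\Omega_N}\prod_{i=1}^h2\,\mathbf 1_\omega(x_i)=2^h\prod_{i=0}^{v-1}\frac{N-i}{2N-i}\ge2^{h-v}\Big(1-\frac vN\Big)^v\ge2^{h-v-1}.\tag{4}$$

*The layers.* For $r=L+1,L,\dots,1$ we define a space $\mathscr X_r$, a set $\mathscr N_r$ of distributions on it and a countable subset $\mathscr D_r\subseteq\mathscr N_r$. Begin with $\mathscr X_{L+1}=[0,1)$ and $\mathscr N_{L+1}=\mathscr D_{L+1}=\{U\}$.

Let $r\le L$. A *letter* of level $r$ is a triple $\ell=(\xi,\omega,R)$ with
$$\xi\in\{2^{-1},2^{-2},\dots\},\qquad\omega\in\bigcup_N\Omega_N,\qquad R\in\mathscr D_{r+1}.$$
There are countably many letters. A *word* is a finite, possibly empty, or infinite sequence of letters. For a finite word $s$, let $a_s$ be the product of the $\xi$'s in its letters.

For each finite word $s$, take a copy $I_s$ of $[0,1)$ and a copy $Y_s$ of $\mathscr X_{r+1}$. Let $\mathscr X_r$ be the disjoint union of all these sets. Let $V_s$ be the union of $I_t\cup Y_t$ over the finite words $t$ that begin with $s$, including $s$ itself. Write $\langle G,R\rangle_s$ for the distribution equal to $G/2$ on $I_s$ and to $R/2$ on $Y_s$. Define measures $H_s$ by
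$$H_\varnothing=0,\qquad H_{s\ell}=H_s+a_s(1-\xi)\langle U_\omega,R\rangle_s\quad\text{for }\ell=(\xi,\omega,R).$$
Then $H_s$ has mass $1-a_s$ and vanishes on $V_s$.

The set $\mathscr N_r$ consists of two kinds of distribution.

- For each infinite word $\theta$, it contains the increasing limit $W_\theta$ of $H_s$ along the initial segments $s$ of $\theta$.
- For each finite word $s$ and each $R\in\mathscr N_{r+1}$, it contains $J_sR=H_s+a_s\langle U,R\rangle_s$.

We call $\theta$ or $s$ the word of the distribution. For each finite word $s$, fix an infinite word $\bar s$ that begins with $s$, and let $\mathscr D_r$ be the set of all $W_{\bar s}$. This completes the recursion.

Two facts follow from the definitions. Let $P\in\mathscr N_r$ and let $s$ be a finite word.

**(F1)** If the word of $P$ begins with $s$, then $P(V_s)=a_s$ and $P=H_s$ off $V_s$. Otherwise $P(V_s)=0$.

**(F2)** If $P\notin J_s\mathscr N_{r+1}$, then $P$ vanishes on at least half of $I_s$. Hence $\|P-J_sR\|\ge a_s/4$ for every $R\in\mathscr N_{r+1}$.

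*Nested submodels.* Let $\mathbf s=(s_1,\dots,s_L)$, where $s_r$ is a finite word of level $r$. For $1\le r\le L+1$ put
$$\Phi_r=J_{s_1}\circ\cdots\circ J_{s_{r-1}},\qquad\beta_r=\prod_{i<r}\frac{a_{s_i}}2,\qquad\mathscr G_r=\text{closure of }\Phi_r\mathscr N_r,$$
where $\Phi_1$ is the identity. Given $\mathbf s$, we identify $\mathscr X_{r+1}$ with $Y_{s_r}\subset\mathscr X_r$. Then $\Phi_rR$ equals $\beta_rR$ on $\mathscr X_r$, and off $\mathscr X_r$ it does not depend on $R$. The sets $\mathscr G_r$ decrease. The first does not depend on $\mathbf s$, and the last consists of the single distribution $P_{\mathbf s}=\Phi_{L+1}U$.

*Tagged distributions.* Call $k$ *admissible* for $\mathbf s$ if it is a power of 2 and $k\ge4/\beta_{L+1}$. In particular $k\ge8$. For such $k$ put
$$N=2k^{2L+2},\qquad\Omega=\Omega_N,\qquad\xi_r=\frac{k^{-r}}{2\beta_{r+1}}.$$
Each $\xi_r$ is a power of $1/2$ and is at most $1/8$.

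Let $\boldsymbol\omega=(\omega_1,\dots,\omega_L)\in\Omega^L$ and $R_{L+1}=U$. For $r=L,\dots,1$, let $t_r$ be the word $s_r$ followed by the letter $(\xi_r,\omega_r,R_{r+1})$, and set
$$R_r=W_{\bar t_r},\qquad T_r=\Phi_rR_r,\qquad Z_r=V_{t_r},\qquad\mathscr C_r=\{P\in\mathscr G_r:P(Z_r)>0\}.$$
Also set $T_{L+1}=P_{\mathbf s}$. The set $Z_r$ is the tag of $T_r$. The objects with index $r$ depend on $\boldsymbol\omega$ only through $\omega_r,\dots,\omega_L$.

*The model.* Adjoin one more unit interval $E$ to $\mathscr X_1$, with uniform distribution $U_E$, and let
$$Q=\frac12U_E+\sum_{\mathbf s}c_{\mathbf s}\Big[P_{\mathbf s}+\sum_{k\text{ admissible}}\frac1{k|\Omega|^L}\sum_{\boldsymbol\omega\in\Omega^L}T_1\Big].\tag{5}$$
There are countably many $\mathbf s$, and each bracket has mass at most 2. So the constants $c_{\mathbf s}>0$ can be chosen to make $Q$ a probability. Define the closed model
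$$\mathscr M_L=\mathscr G_1\cup\{Q\}.$$

Finally, place $\mathscr M_1,\mathscr M_2,\dots$ on disjoint sample spaces and let $\mathscr M^*$ be their union. It is closed, because members of different pieces are mutually singular. Mapping the countably many unit intervals affinely onto the intervals $[2^{-i},2^{1-i})$, $i\ge1$, makes $\mathscr M^*$ a model of densities on $[0,1]$ and changes neither distances nor posteriors.

### 3.2. The mass that consistency requires

**Lemma 2.** *Fix $\mathbf s$, an admissible $k$ and $\boldsymbol\omega$.*

(a) *For $r\le L+1$, the set $\mathscr G_r$ is at positive distance from $\mathscr M_L\setminus\mathscr G_r$.*

(b) *For $r\le L$, we have $T_r(Z_r)=k^{-r}$. Every member of $\mathscr C_r$ agrees with $T_r$ off $Z_r$, and every member of $\mathscr G_{r+1}$ vanishes on $Z_r$.*

(c) *For $r\le L$, we have $f_{T_r}=g_rf_{T_{r+1}}$ off $Z_r$, where $g_r$ equals $2(1-\xi_r)\mathbf 1_{\omega_r}$ on $I_{s_r}$, equals $1-\xi_r$ on $Y_{s_r}$, and equals 1 elsewhere.*

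(d) *The tags $Z_1,\dots,Z_L$ are disjoint and $T_1(Z_r)\le k^{-r}$. Off their union, $f_{T_1}\le2f_{P_{\mathbf s}}$.*

**Proof.** For (a), $Q(E)=1/2$, while members of $\mathscr G_1$ vanish on $E$. By (F2), the sets $\Phi_{r+1}\mathscr N_{r+1}$ and $\Phi_r\mathscr N_r\setminus\Phi_{r+1}\mathscr N_{r+1}$ are at total variation distance at least $\beta_ra_{s_r}/4$. The same holds for their closures, and (a) follows by induction.

For (b), we have $T_r(Z_r)=\beta_ra_{s_r}\xi_r=k^{-r}$. The other two assertions hold for members of $\Phi_r\mathscr N_r$ by (F1), and they pass to total variation limits.

For (c), note that $T_{r+1}=\Phi_rJ_{s_r}R_{r+1}$. Compare
$$J_{s_r}R_{r+1}=H_{s_r}+a_{s_r}\langle U,R_{r+1}\rangle_{s_r}$$
with the restriction of $R_r$ to the complement of $Z_r$, which is
$$H_{t_r}=H_{s_r}+a_{s_r}(1-\xi_r)\langle U_{\omega_r},R_{r+1}\rangle_{s_r}.$$

For (d), if $i<r$, then $Z_r$ and $I_{s_r}$ lie in $Y_{s_i}$. That set is disjoint from $Z_i$ and $I_{s_i}$, and $g_i\le1$ on it. By (c), $T_1\le T_r$ on $Z_r$. Also, at any point at most one of $g_1,\dots,g_L$ exceeds 1, which gives the last assertion. □

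For the rest of this subsection, $\pi$ is a prior on $\mathscr M_L$ with the following property.

**(H)** $\pi(\{Q\})>0$, and $\pi(\mathscr G_r\mid X^n)\to1$ in $P$-probability for every $\mathbf s$, every $r\le L$ and every $P\in\mathscr G_r$.

By Lemma 2(a), every prior that is consistent on $\mathscr M_L$ satisfies (H). The use of Baire category in the study of consistency goes back to Freedman (1965).

**Lemma 3.** *Under (H) there are $\mathbf s$ and $n_0$ such that*
$$T_r^n\big(\pi(\mathscr G_r\mid X^n)\ge1/2\big)\ge0.99$$
*for all $n\ge n_0$, all $r\le L$, all admissible $k$ and all $\boldsymbol\omega$.*

**Proof.** Suppose $s_1,\dots,s_{r-1}$ have been chosen. They determine $\Phi_r$ and $\mathscr G_r$. The infinite words of level $r$ form a completely metrizable space in the product of the discrete topologies. If $\theta$ and $\theta'$ share their first $i$ letters, then $\|W_\theta-W_{\theta'}\|\le2^{-i}$. Hence
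$$\psi_n(\theta)=(\Phi_rW_\theta)^n\big(\pi(\mathscr G_r\mid X^n)\ge1/2\big)$$
is continuous in $\theta$. By (H), the closed sets $\{\theta:\psi_n(\theta)\ge0.99\text{ for all }n\ge j\}$, $j\ge1$, cover the space. By Baire's theorem, one of them contains all infinite words that begin with some finite word. Take that word as $s_r$.

Let $n_0$ be the largest of the $L$ values of $j$ so obtained. The conclusion follows because $\bar t_r$ begins with $s_r$. □

Fix this $\mathbf s$, and let $k\ge n_0$ be admissible.

**Lemma 4.** *Let $r\le L$, $n=k^r$ and $\alpha>0$. Suppose that, with $T_r^n$-probability at least $0.1$, some observation lies in $Z_r$ and $m_n(\mathscr G_r^c)\ge\alpha f_{T_r}^n$. Then $\pi(\mathscr C_r)\ge0.09\,\alpha$.*

**Proof.** Intersect this event with the event in Lemma 3. The intersection $B$ has $T_r^n$-probability at least $0.09$. Members of $\mathscr G_r\setminus\mathscr C_r$ have likelihood 0 on $B$, so on $B$
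$$m_n(\mathscr C_r)=m_n(\mathscr G_r)\ge m_n(\mathscr G_r^c)\ge\alpha f_{T_r}^n.$$
Integrate over $B$. The left side has integral at most $\pi(\mathscr C_r)$. □

Let $\nu_r\ge0$ be the number of observations in $I_{s_r}$ minus the number of its $2N$ cells that they occupy.

**Proposition 1.** *Under (H), with $\mathbf s$ and $n_0$ as in Lemma 3, there is $C<\infty$ such that, for all admissible $k\ge n_0$ and all $n\le k^{L+1}$,*
$$m_n(\{P_{\mathbf s}\}^c)\ge2^{\nu_L}e^{-Ck}f_{P_{\mathbf s}}^n\quad\text{a.s. }[P_{\mathbf s}^n].\tag{6}$$

**Proof.** The positive constant $C$ may increase from line to line, but it never depends on $k$, $n$ or $\boldsymbol\omega$. We show, for $r=1,\dots,L$ and all $\boldsymbol\omega$, that
$$\pi(\mathscr C_r)\ge e^{-Ck}|\Omega|^{-(L-r+1)}\tag{7}$$
and that, for $n\le k^{r+1}$,
$$m_n(\mathscr G_{r+1}^c)\ge2^{\nu_r}e^{-Ck}|\Omega|^{-(L-r)}f_{T_{r+1}}^n\quad\text{a.s. }[T_{r+1}^n].\tag{8}$$
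Inequality (6) is the case $r=L$ of (8).

*Proof of (7) for $r=1$.* Draw $k$ observations from $T_1$. Consider the event that exactly one lies in $Z_1$ and none lies in $Z_2\cup\dots\cup Z_L$. By Lemma 2(b) and (d), its probability is at least
$$(1-2/k)^{k-1}\ge(3/4)^8>0.1.$$
By (5) and Lemma 2(d), $f_Q\ge(c_{\mathbf s}/2)f_{T_1}$ at the $k-1$ untagged observations. By (5) again, $f_Q\ge c_{\mathbf s}k^{-1}|\Omega|^{-L}f_{T_1}$ at the tagged one. So Lemma 4 applies with
$$\alpha=\pi(\{Q\})\,(c_{\mathbf s}/2)^k\,k^{-1}|\Omega|^{-L}.$$

*Proof that (7) implies (8).* Hold $\omega_{r+1},\dots,\omega_L$ fixed and let $\omega_r$ range over $\Omega$. By Lemma 2(b) and (c), the resulting sets $\mathscr C_r$ are disjoint from $\mathscr G_{r+1}$. They are also disjoint from one another, since their members differ on $I_{s_r}$. Almost surely under $T_{r+1}$, no observation lies in any of the corresponding tags $Z_r$. Therefore
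$$m_n(\mathscr G_{r+1}^c)\ge\sum_{\omega_r}\pi(\mathscr C_r)f_{T_r}^n=f_{T_{r+1}}^n\sum_{\omega_r}\pi(\mathscr C_r)\prod_{i=1}^ng_r(x_i).$$
Since $n^2\le N/2$, inequalities (4) and (7) bound the last sum below by
$$e^{-Ck}|\Omega|^{-(L-r)}(1-\xi_r)^n\,2^{\nu_r-1}.$$
Finally, $(1-\xi_r)^n\ge e^{-2n\xi_r}\ge e^{-k/\beta_{L+1}}$. This proves (8).

*Proof that (8) for $r<L$ implies (7) for $r+1$.* Let $n=k^{r+1}$. Under $T_{r+1}$, some observation lies in $Z_{r+1}$ with probability $1-(1-1/n)^n>0.1$. By (8), Lemma 4 applies at level $r+1$ with $\alpha=e^{-Ck}|\Omega|^{-(L-r)}$. □

### 3.3. Proofs of the lower bounds

If $\pi$ is a prior on $\mathscr M^*$ with $\pi(\mathscr M_L)>0$, then data from a member of $\mathscr M_L$ give the same posterior under $\pi$ as under $\pi(\cdot\mid\mathscr M_L)$.

**Proof of Theorem 1.** Choose $L$ with $1/(L+1)<\gamma$. Consistency implies that $\pi(\mathscr M_L)>0$ and that $\pi(\cdot\mid\mathscr M_L)$ satisfies (H). Apply Proposition 1 to this conditional prior, and let $P_0=P_{\mathbf s}$. By Lemma 2(a), there is $\varepsilon>0$ with $A_\varepsilon\cap\mathscr M^*=\{P_0\}$. Consistency at $P_0$ then gives $\pi(\{P_0\})>0$.

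For large $n$, let $k$ be the least power of 2 with $k^{L+1}\ge n$. It is admissible, and $n_0\le k\le2n^{1/(L+1)}$. Since $m_n(\{P_0\})\le f_{P_0}^n$, inequality (6) gives
$$\frac{\pi(A_\varepsilon^c\mid X^n)}{\pi(A_\varepsilon\mid X^n)}\ge2^{\nu_L}e^{-Ck}\quad\text{a.s. }[P_0^n].\tag{9}$$
Hence $\pi(A_\varepsilon^c\mid X^n)\ge e^{-Ck}/2$, which proves (1).

Next let $h=\lceil Ck/\log2\rceil+1$, which is at most $n$ for large $n$. If the first $h$ observations all fall in the first cell of $I_{s_L}$, then $\nu_L\ge h-1$ and the odds in (9) are at least 1. This event has probability
$$\{\beta_{L+1}/(2N)\}^h=\exp\{-O(k\log k)\},$$
which proves (2). □

**Proof of Theorem 2.** Let $E$ be the extra interval of $\mathscr M_1$. The only member of $\mathscr M^*$ that charges $E$ is the distribution $Q$ of $\mathscr M_1$.

Suppose that $\pi$ satisfies Condition S and that the stated convergence holds at every member. Then $\pi(\{Q\})>0$, and $\pi(\cdot\mid\mathscr M_1)$ satisfies (H) with $L=1$. Proposition 1 gives an isolated point $P_0$ and a constant $C$ such that, for large $n$,
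$$m_n(\{P_0\}^c)\ge e^{-C\sqrt n}f_{P_0}^n.$$

Choose $\delta>0$ with $\|P-P_0\|>10\delta$ for all other $P\in\mathscr M^*$. Apply Condition S with this $\delta$ and $c=\delta^2/2$. Use Lemma 1 with $P_0$ and the centers of the balls as candidates, and let $B_n=\{\|\hat P-P_0\|\le5\delta\}$. Then $P_0^n(B_n)\to1$, while $P^n(B_n)\le8e^{-n\delta^2}$ for every other member $P$ that lies in one of the balls. Consequently
$$e^{-C\sqrt n}P_0^n(B_n)\le\int_{\{P_0\}^c}P^n(B_n)\,d\pi(P)\le8e^{-n\delta^2}+e^{-nc'}.$$
This is false for large $n$. □

## 4. A prior that attains the bound

We build the prior of Theorem 3 by adding an atom at any distribution where the current posterior performs badly. Greedy constructions of discrete priors on arbitrary classes appear in Ryabko (2018). The difficulty here is that each new atom can mislead the posterior at other distributions and other sample sizes. Lemma 5 shows that most of the mass added for a small sample size can be recognized from the data. Lemma 6 uses this to build an estimator, and Lemma 7 uses the estimator to bound the mass added.

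### 4.1. Construction

Put $u_j=8^{1-j}\gamma(\sqrt2)$ for $j\ge1$. Choose $\sqrt2=\varepsilon_0>\varepsilon_1>\cdots\to0$ with $\gamma(\varepsilon_{j-1})\le u_j$, and put $\delta_j=\varepsilon_j^2/20$. Let $S_1,S_2,\dots$ be a dense sequence in $\mathscr M$, with repetitions allowed. Define
$$K_{n,j}=\exp(n^{u_j}),\qquad\mathscr F_{n,j}=\Big\{P\in\mathscr M:\min_{i\le n}\|P-S_i\|\le\delta_j\Big\}.$$
Choose integers $n_j\ge j$ so large that
$$n^{u_j}\ge(\log n)^2\ \text{ for }n\ge n_j,\qquad\sum_{n\ge n_j}K_{n,j}^{-1}\le2^{-j}.\tag{10}$$
Lemma 6 imposes one further lower bound on $n_j$, which depends only on $j$, $u_j$ and $\delta_j$.

A *task* is a pair $(n,j)$ with $n\ge n_j$; we call $n$ its sample size. For a finite discrete measure $\mu$ on $\mathscr M$, define functions on $\mathscr X^n$ by
$$m=\int f_{P'}^n\,d\mu(P'),\qquad b_P=\int_{\|P'-P\|>10\delta_j}f_{P'}^n\,d\mu(P').$$
Say that $\mu$ *meets* the task if
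$$P^n(K_{n,j}b_P>m)\le n^{-2}\quad\text{for all }P\in\mathscr F_{n,j}.\tag{11}$$

Let $\mu_0$ put mass $2^{-i}$ at $S_i$ for each $i$. The steps of the construction are indexed by countable ordinals $\tau$. Let $\mu_\tau$ be $\mu_0$ plus all the masses added before step $\tau$. If $\mu_\tau$ meets every task, stop. Otherwise choose a task $(n,j)$ and a distribution $P_\tau\in\mathscr F_{n,j}$ that violates (11). Write $m_\tau$ and $b_\tau$ for the corresponding $m$ and $b_{P_\tau}$, and write $f_\tau=f_{P_\tau}^n$.

Let $\eta_\tau\in(0,\infty)$ be a median of $K_{n,j}b_\tau/f_\tau$ under $P_\tau^n$ conditioned on $\{K_{n,j}b_\tau>m_\tau\}$. Add mass $\eta_\tau$ at $P_\tau$, and charge it to the task $(n,j)$. With $m_\tau^+=m_\tau+\eta_\tau f_\tau$, the two sides of the median give
$$P_\tau^n(m_\tau^+\le2K_{n,j}b_\tau)\ge\frac1{2n^2},\tag{12}$$
$$P_\tau^n(m_\tau^+\le2\eta_\tau f_\tau)\ge\frac1{2n^2}.\tag{13}$$

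For any set of steps with the same sample size and any function $a\ge0$,
$$\sum_\sigma\eta_\sigma f_\sigma\,\mathbf 1\{m_\sigma^+\le a\}\le a.\tag{14}$$
Indeed, at each point, any finite sum of nonzero terms is at most $m_\sigma^+$ for its last index $\sigma$.

Say that $\mu_\tau$ is *within budget* if the mass charged to each task $(n,j)$ before step $\tau$ is at most $1/K_{n,j}$. By (10), its total mass is then at most 2.

### 4.2. Bounding the mass added

**Lemma 5.** *Let $\mu_\tau$ be within budget and let $M\ge1$. For $y\in\mathscr X^k$, let $\Lambda(y)$ be the set of at most $M$ atoms whose posterior probability under $\mu_\tau$, given $y$, is at least $1/M$. The steps $\sigma<\tau$ of sample size $k$ for which*
$$P_\sigma^k\{y:P_\sigma\in\Lambda(y)\}<1/(4k^2)$$
*have total mass at most $16k^2/M$.*

**Proof.** Let $m=\int f_P^k\,d\mu_\tau(P)$. For such a step, (13) shows that the event $\{m_\sigma^+\le2\eta_\sigma f_\sigma,\ P_\sigma\notin\Lambda\}$ has $P_\sigma^k$-probability at least $1/(4k^2)$. Almost surely on this event, $\eta_\sigma f_\sigma<m/M$, and so $m_\sigma^+\le2m/M$. Integrating (14) with $a=2m/M$ gives $(4k^2)^{-1}\sum\eta_\sigma\le4/M$. □

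**Lemma 6.** *If the $n_j$ are large enough, then for every $\mu_\tau$ within budget and every task $(n,j)$ there is an estimator $\hat P$ whose error probability $e(P)=P^n(\|\hat P-P\|>5\delta_j)$ satisfies*
$$\sup_{P\in\mathscr F_{n,j}}e(P)\le\frac1{4n^2},\qquad\int e\,d\mu_\tau\le\frac1{8n^2K_{n,j}^2}.\tag{15}$$

**Proof.** Let $M=\lceil e^{\sqrt n}\rceil$. For each $k\le n^{1/6}$, take $\lfloor n/(2k)\rfloor$ disjoint blocks of length $k$ from the first $\lfloor n/2\rfloor$ observations. The candidates are $S_1,\dots,S_M$ together with the members of $\Lambda(y)$ for all these blocks $y$. There are at most $n^2M$ candidates.

Apply Lemma 1 to the remaining observations, conditionally on the candidates. If $q(P)$ is the $P^n$-probability that no candidate is within $\delta_j$ of $P$, then
$$e(P)\le q(P)+2n^4M^2e^{-n\delta_j^2}.\tag{16}$$
Since $q=0$ on $\mathscr F_{n,j}$, the first part of (15) holds for large $n$.

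To bound $\int q\,d\mu_\tau$, cover the mass of $\mu_\tau$ by four groups.

(i) The initial masses at $S_1,\dots,S_M$, and the masses charged to tasks $(k,i)$ with $k\le M$ and $i\ge j$. Here $q=0$.

(ii) The other initial masses, and the masses charged to tasks with sample size $k>M$. At most $k$ tasks have sample size $k$. By (10), this group has mass at most
$$2^{-M}+\sum_{k>M}k^{1-\log k}\le e^{-n/2}$$
for large $n$.

(iii) The masses charged to tasks $(k,i)$ with $i<j$ and $k>n^{1/6}$. Since $u_i\ge8u_j$, their total is at most
$$j\sum_{k>n^{1/6}}\exp(-k^{8u_j})=\exp\{-(1+o(1))n^{4u_j/3}\}.$$

(iv) The masses charged to tasks $(k,i)$ with $i<j$ and $k\le n^{1/6}$. The exceptional steps of Lemma 5, summed over these $k$, have mass at most $16\sqrt n/M$. For every other step $\sigma$ in this group, independence of the blocks gives
$$q(P_\sigma)\le\Big(1-\frac1{4k^2}\Big)^{\lfloor n/(2k)\rfloor}\le\exp\Big(-\frac n{16k^3}\Big)\le e^{-\sqrt n/16}.$$

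We always have $u_j<1$. Groups (iii) and (iv) occur only when $j\ge2$, and then $u_j<1/8$. So each contribution, and the last term of (16), is $o(n^{-2}\exp(-2n^{u_j}))$. The bounds depend only on $n$, $j$, $u_j$ and $\delta_j$. Thus $n_j$ can be fixed, before the construction starts, so that (15) holds for all $n\ge n_j$. □

**Lemma 7.** *Every $\mu_\tau$ is within budget.*

**Proof.** We use transfinite induction. The claim holds for $\mu_0$, and it passes to limit ordinals by taking suprema. Suppose that $\mu_\tau$ is within budget and that step $\tau$ is charged to $(n,j)$. Write $K=K_{n,j}$, take $\hat P$ from Lemma 6, and put
$$\bar b=\int\mathbf 1\{\|\hat P-P\|>5\delta_j\}\,f_P^n\,d\mu_\tau(P).$$
By (15), $\int\bar b\,d\lambda^n\le1/(8n^2K^2)$.

Let $\sigma\le\tau$ be any step charged to $(n,j)$. On the event $\|\hat P-P_\sigma\|\le5\delta_j$, the triangle inequality and $\mu_\sigma\le\mu_\tau$ give $b_\sigma\le\bar b$. Hence (12) and the first part of (15) imply
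$$P_\sigma^n(m_\sigma^+\le2K\bar b)\ge1/(4n^2).$$
Integrating (14) for these steps, with $a=2K\bar b$, gives
$$\frac1{4n^2}\sum_\sigma\eta_\sigma\le\frac{2K}{8n^2K^2}.$$
So $\sum_\sigma\eta_\sigma\le1/K$, and $\mu_{\tau+1}$ is within budget. □

**Proof of Theorem 3.** Each step adds positive mass, and by Lemma 7 the total never exceeds 2. The construction therefore stops at a countable ordinal, with a discrete measure that meets every task. Normalize it to obtain $\pi$; this does not affect (11).

Fix $P_0\in\mathscr M$. The event $\{m_n(\mathscr M)=0\}$ is null under each $S_i^n$, and hence under $P_0^n$, because the $S_i$ are dense. Also $m_n(\mathscr M)<\infty$ almost everywhere. So the posterior is almost surely well defined.

Given $\varepsilon$, choose $j$ with $\varepsilon_j<\varepsilon\le\varepsilon_{j-1}$. Every $P\in A_\varepsilon^c$ has $\|P-P_0\|>\varepsilon_j^2/2=10\delta_j$. For all large $n$, the pair $(n,j)$ is a task and $P_0\in\mathscr F_{n,j}$. Then (11) gives
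$$P_0^n\big(\pi(A_\varepsilon^c\mid X^n)>\exp(-n^{u_j})\big)\le n^{-2}.$$
Since $u_j\ge\gamma(\varepsilon)$, the Borel–Cantelli lemma yields (3). □

## 5. Discussion

The counterexample of BSW shows that too much prior mass on rough densities can destroy consistency. Theorem 2 shows that too little can do the same. This does not conflict with their theorem: a prior on $\mathscr M^*$ that satisfies Assumption 2 must violate Assumption 1 at some member. What Theorem 2 adds is that such a prior is in fact inconsistent, so no substitute for Assumption 1 can rescue it. Theorem 1 goes further, since it rules out any pair of conditions that would give exponential convergence throughout $\mathscr M^*$.

The lower bounds apply to priors that are carried by the model and do not change with $n$. The point $P_0$ and the radius $\varepsilon$ in Theorem 1 depend on the prior as well as on $\gamma$. By Theorem 3, the radius cannot be chosen independently of the prior when $\gamma<1$. The model $\mathscr M^*$ is built for the purpose, and we make no claim that familiar models behave in the same way. The prior of Theorem 3 is not explicit.

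Corollary 1 settles the attainable exponents for the almost sure size of the posterior tail. We have not determined the best universal bound for the error probability in (2). The construction of Section 4 makes it at most $n^{-2}$ for large $n$, which leaves a gap.

## Appendix

**Proof of Lemma 1.** Let $\mathscr A$ consist of the at most $M^2$ sets $\{f_R>f_{R'}\}$, where $R$ and $R'$ are candidates. Write $\|\cdot\|_{\mathscr A}$ for the largest discrepancy over $\mathscr A$. For two candidates it equals the total variation distance. Let $\hat P$ be the first candidate that minimizes $\|R-\mathbb P_h\|_{\mathscr A}$, where $\mathbb P_h$ is the empirical measure.

By Hoeffding's inequality, $\|\mathbb P_h-P\|_{\mathscr A}\le\delta$ except with probability at most $2M^2e^{-2h\delta^2}$. On that event, if $R$ is a candidate with $\|R-P\|\le\delta$, then
$$\|\hat P-R\|=\|\hat P-R\|_{\mathscr A}\le2\|R-\mathbb P_h\|_{\mathscr A}\le4\delta.$$
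Hence $\|\hat P-P\|\le5\delta$. □
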